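# Sharp Solvability Thresholds for Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Summary.** Local convergence theorems assume derivative bounds on the ball that is centred at the solution and reaches the starting point. We determine when such bounds allow a solution to be found from evaluations of the function and its derivatives. In the euclidean norm, every affine invariant measure of difficulty that satisfies four stated conditions has a threshold. Below it, the number of evaluations is independent of the dimension. Above it, every randomized method needs exponentially many. For the usual Lipschitz condition the threshold is 1, whereas Newton's method requires 2/3. In the $l_1$-norm, the affine invariant form of Bus's solvability number has threshold exactly 1. His original condition is sharp for suitably chosen norms. We also find the euclidean threshold for a centre Lipschitz condition on the whole space.

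## 1. Introduction

Let $F\colon\mathbb R^n\to\mathbb R^n$ be of class $C^2$, with jacobian matrix $J(x)$ and second derivative $H(x)$. By a *problem* we mean the system

$$F(x)=0,\tag{1.1}$$

together with a solution $z$ at which $J(z)$ is nonsingular and a starting point $x_0\ne z$. We put $r=\|x_0-z\|$ and $U=\{x\mid\|x-z\|\le r\}$. Linear and bilinear maps carry the subordinate norms. The euclidean norm is written $|\cdot|$, and $e_j$ is the $j$-th unit vector.

A local theorem for a Newton-like method

$$x_{k+1}=x_k-M_k^{-1}F(x_k)\tag{1.2}$$

guarantees convergence when some number, computed from the derivatives of $F$ on $U$, is small. Two such numbers will concern us most.

1. The *solvability number* of Bus [3]. For exact jacobians, in the simplified form given at the end of his Section 2, it is
$$\bar\sigma=\frac r2\,\sup_{x\in U}\ \sup_{x'\in[z,x]}\|J(x)^{-1}\|\,\|H(x')\|.\tag{1.3}$$
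Replacing the product by $\|J(x)^{-1}H(x')\|$ gives its affine invariant form $\sigma\le\bar\sigma$. Both are infinite if $J$ is singular somewhere in $U$. If $\sigma<1$, Taylor's formula gives $\|x_k-z\|\le\sigma^{2^k-1}r$ for Newton's method.

2. The numbers
$$\bar\rho=r\,\|J(z)^{-1}\|\sup_U\|H\|,\qquad \rho=r\sup_U\|J(z)^{-1}H\|\le\bar\rho .\tag{1.4}$$
Newton's method converges if $\rho<2/3$, and for that method the constant is sharp (Rheinboldt [9], Traub and Woźniakowski [12]).

Bus proposed his number as a scale of difficulty for test problems. We ask whether such a number measures the problem or only the method. To answer this we must admit all methods.

**Definition 1.1.** A *method* is given $n$, the norm, $x_0$ and $r$. It chooses points adaptively, possibly at random. An *evaluation* at a point returns $F$ and all its existing derivatives there. The method *attains accuracy* $\varepsilon\le1/4$ if one of its evaluation points lies within $\varepsilon r$ of some zero of $F$.

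A class of problems is *easy* if a deterministic method attains accuracy $\varepsilon$ with $\mathrm{poly}(n)\log\log(1/\varepsilon)$ evaluations. It is *hard* if there are $c,\varepsilon>0$ such that, for all large $n$, every method limited to $e^{cn}$ evaluations attains accuracy $\varepsilon$ with probability at most $e^{-cn}$ on some $n$-dimensional problem of the class.

A number $\mu$ attached to problems has *threshold* $\mu^*$ if the class $\mu\le s$ is easy for $s<\mu^*$ and hard for $s>\mu^*$.

Our methods use only $F$ and $J$. Arithmetic is exact and is not counted. The results are as follows.

a) In the euclidean norm, every measure of difficulty in the sense of Definition 4.1 has a threshold. It is the lowest level at which the Newton correction can be orthogonal to the error, and below it the cost does not depend on $n$ (Theorem 4.4). If the inverse jacobians are uniformly bounded relative to $J(z)$, a damped Newton method suffices up to the threshold.

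b) Both $\rho$ and $\bar\rho$ have threshold 1 in the euclidean and maximum norms (Theorems 4.5 and 5.1).

c) In the $l_1$-norm, $\sigma$ has threshold 1 and $\rho$ has threshold $2/3$. So no method of subexponential cost improves on these conditions for Newton's method. For every $s>1$ there are norms in which the class $\bar\sigma\le s$ is hard (Theorems 5.2 and 5.3).

In a) to c), as in the classical theorems, the bounds are assumed on $U$ only, and the hardness proofs use this. Section 6 treats euclidean bounds on all of $\mathbb R^n$. For the centre Lipschitz condition we find the threshold exactly. For the full Lipschitz condition we show only that the class is easy below 1 and hard above $1+\sqrt2$.

Earlier sharp radii, such as those in [9, 12, 13], concern particular iterations. Exponential lower bounds are known for Brouwer fixed points (Hirsch, Papadimitriou and Vavasis [6]). Su, Zhang and Zhao [10] recently proved one for deterministic methods that seek a stationary point in a ball, when the hessian is indefinite and its condition number may be 6 or more. Neither result locates a threshold for a local convergence condition.

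Hiding a direction in high dimension is a standard device that goes back to Nemirovsky and Yudin [8]. Following the Newton direction in both senses is due to Branin [2]. The use of Brouwer's theorem to choose evaluation points in Section 6 follows [4, 5].

## 2. Analysis of Damped Newton-Like Methods

At first the norm is arbitrary. Let $x\in U$ and $y=x-z$, and suppose that $\rho\|y\|/r\le s<1$. Put $\Gamma(t)=J(z)^{-1}H(z+ty)$, so that $\|\Gamma(t)\|\,\|y\|\le s$ for $0\le t\le1$. Taylor's formula gives

$$J(z)^{-1}F(x)=y+\int_0^1(1-t)\Gamma(t)[y,y]\,dt,\qquad J(z)^{-1}J(x)=I+\int_0^1\Gamma(t)[y,\cdot\,]\,dt .$$

Hence $J(x)$ is nonsingular, and the Newton correction $p=J(x)^{-1}F(x)$ satisfies

$$p-y=-\int_0^1\Gamma(t)[\,y,\ p-(1-t)y\,]\,dt.\tag{2.1}$$

Since $p-(1-t)y=tp+(1-t)(p-y)$, we obtain $\|p-y\|\le\frac s2(\|p\|+\|p-y\|)$, that is,

$$\|p-y\|\le\frac{s}{2-s}\,\|p\|.\tag{2.2}$$

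Substituting $\|p\|\le\|y\|+\|p-y\|$ gives the classical estimate

$$\|p-y\|\le\frac{s}{2-2s}\,\|y\|,\tag{2.3}$$

which yields quadratic convergence of Newton's method for $\rho<2/3$. Inequality (2.2) says more: for every $s<1$ and $x\neq z$, it places $z$ in a known ball that excludes $x$.

Now let $M$ approximate $J(x)$, for instance by forward differences, with $\|J(x)^{-1}M-I\|\le\delta<1-s$. The correction $q=M^{-1}F(x)$ satisfies $\|p-q\|\le\delta\|q\|$. Therefore

$$\|q-y\|\le\kappa\|q\|,\qquad \kappa=\frac{s+2\delta}{2-s}<1.\tag{2.4}$$

In the euclidean norm we also have the identity

$$|y-(1-\kappa^2)q|^2-\kappa^2|y|^2=(1-\kappa^2)\bigl(|q-y|^2-\kappa^2|q|^2\bigr).\tag{2.5}$$

These relations lead to the following method.

**Theorem 2.1.** *Let the norm be euclidean. Suppose that $\rho\le s_0<1$ and $\|J(x_k)^{-1}M_k-I\|\le\delta_k\le\delta<1-s_0$. Define*

$$\kappa_k=\frac{s_k+2\delta_k}{2-s_k},\qquad s_{k+1}=\kappa_ks_k,\qquad x_{k+1}=x_k-(1-\kappa_k^2)M_k^{-1}F(x_k).\tag{2.6}$$

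*Then $|x_{k+1}-z|\le\kappa_k|x_k-z|$ and $x_k\to z$. If all $\delta_k=0$, then $|x_k-z|\le s_0^{2^k-1}r$.*

*Proof.* Suppose that $x_k\in U$ and $\rho|x_k-z|/r\le s_k\le s_0$. Then (2.4) and (2.5) give the stated contraction, so the same hypotheses hold for $k+1$. Moreover $\kappa_k\le(s_0+2\delta)/(2-s_0)<1$. If all $\delta_k=0$, then $\kappa_k\le s_k\le s_0^{2^k}$. □

In the maximum norm we damp each component separately.

**Theorem 2.2.** *Let $\rho\le s<1$ in the maximum norm, and put $\kappa=s/(2-s)$. Perform $\lceil n\ln(2n)/(1-s)\rceil$ steps $x\mapsto x-\hat p$, where*

$$p=J(x)^{-1}F(x),\qquad \hat p_i=\operatorname{sign}(p_i)\max(|p_i|-\kappa\|p\|,\,0).$$

*Then $j$ further steps of Newton's method reduce the error to at most $2^{-2^j}r$.*

*Proof.* By (2.2), $\hat p_i$ lies between 0 and $y_i$. So no component of the error grows, and the iterates stay in $U$. The $l_1$-norm of $y$ decreases by at least

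$$(1-\kappa)\|p\|\ge\frac{1-\kappa}{1+\kappa}\|y\|\ge\frac{1-s}{n}\|y\|_1 .$$

Initially $\|y\|_1\le nr$, so after the stated number of steps $\|y\|\le r/2$. From then on (2.3) gives $\|p-y\|\le\|y\|^2/r$. □

## 3. Construction of Hard Problems

All our lower bounds rest on the following observation.

**Lemma 3.1.** *Let $F_0$ have no zeros. Consider a random problem with fixed $x_0$ and $r$, such that $F=F_0$ outside a closed random set $W$. Suppose that each fixed point of $\mathbb R^n$ lies within $\varepsilon r$ of $W$ with probability at most $\beta$. Then every method with at most $N$ evaluations attains accuracy $\varepsilon$ with probability at most $N\beta$ on some problem of the family.*

*Proof.* Fix the random choices of the method and run it on $F_0$. With probability at least $1-N\beta$, none of its evaluation points is within $\varepsilon r$ of $W$. In that event the run on $F$ is the same. It fails, because all zeros of $F$ lie in $W$. Now average over the random choices. □

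We use the standard bound for spherical caps [1]. If $u$ is uniformly distributed on the unit sphere of an $m$-dimensional subspace, then

$$\Pr\{\langle x,u\rangle\ge t|x|\}\le e^{-mt^2/2}\qquad(x\ne0,\ t>0).\tag{3.1}$$

Suppose that the possible balls $U$ overlap substantially only near $x_0$. Then it is enough to make the functions agree there.

**Lemma 3.2.** *Let $x_0=0$ and $0<2\varepsilon\le a\le1$. Let $\Phi$ be a random $C^2$ map with a nonsingular zero $z$, $\|z\|=1$. Suppose that $\Phi(x)=b+Ax$ for $\|x\|\le a$, where $A$ and $b$ are fixed and $2a\|A\|<\|b\|$. Suppose also that*

$$\Pr\{\|x-z\|\le1+2\varepsilon\}\le\beta\quad\text{whenever }\|x\|\ge a/2.\tag{3.2}$$

*Then $\Phi$ can be changed outside $U$ so that Lemma 3.1 applies.*

*In the euclidean norm, with $z$ uniform on the unit sphere of $e_1^\perp$, condition (3.2) holds with $\varepsilon=a^2/40$ and $\beta=e^{-(n-1)a^2/128}$.*

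*Proof.* Choose smooth functions $\vartheta,\omega$ with values in $[0,1]$. Let $\vartheta=1$ for $\|x\|\le a$ and $\vartheta=0$ for $\|x\|\ge2a$. Let $\omega=1$ on $U$ and $\omega=0$ for $\|x-z\|\ge1+\varepsilon$. Put

$$F_0(x)=b+\vartheta(x)Ax,\qquad F=F_0+\omega\,(\Phi-F_0).$$

Then $F_0$ has no zeros, $F=\Phi$ on $U$, and $F=F_0$ outside

$$W=\{x\mid\|x\|\ge a,\ \|x-z\|\le1+\varepsilon\}.$$

A point within $\varepsilon$ of $W$ satisfies $\|x\|\ge a/2$ and $\|x-z\|\le1+2\varepsilon$, so (3.2) applies.

In the euclidean case $(1+2\varepsilon)^2\le1+a^2/8$. The event in (3.2) therefore implies

$$2\langle x,z\rangle\ge|x|^2-a^2/8\ge a|x|/4,$$

and (3.1) gives the result. □

We next make a given map affine near a point, with almost no increase of its second derivative. For every $\eta>0$ there is a smooth function $\chi_\eta\colon[0,\infty)\to[0,1]$, equal to 0 near 0 and to 1 on $[1,\infty)$, such that

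$$|t\chi_\eta'(t)|\le\eta,\qquad|t^2\chi_\eta''(t)|\le\eta.\tag{3.3}$$

To obtain it, compose a fixed smooth step function with a small multiple of $\ln t$. From now on $B$ denotes the closed euclidean unit ball.

**Lemma 3.3.** *Let $G\colon\mathbb R^m\to\mathbb R^m$ be $C^2$, with $\|G''\|\le L$ on $B$. Let $|y_0|=1$ and $0<\eta\le1/2$. There are a number $a>0$, depending only on $\eta$, and a $C^2$ map $\tilde G$ with the following properties.*

a) *$\tilde G$ equals $T(y)=G(y_0)+G'(y_0)(y-y_0)$ for $|y-y_0|\le a$, and equals $G$ for $|y-y_0|\ge\eta$.*

b) *On $B$ we have $\|\tilde G'-G'\|\le2\eta L$ and $\|\tilde G''-\chi G''\|\le3\eta L$, where $0\le\chi(y)\le1$.*

*Proof.* Put $d=|y-y_0|$, $\chi(y)=\chi_\eta(d/\eta)$ and $\tilde G=T+\chi(G-T)$. Then a) holds. By (3.3), $\|\chi'\|\le\eta/d$ and $\|\chi''\|\le\eta/d^2$. On $B$ we have $|G-T|\le Ld^2/2$ and $\|G'-T'\|\le Ld$. The product rule, applied where $d\le\eta$, gives b). □

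## 4. The Threshold in the Euclidean Norm

We call a $C^2$ map $G\colon\mathbb R^m\to\mathbb R^m$ *normalized* if $G(0)=0$ and $G'(0)=I$. The normalized map of a problem is

$$G(y)=r^{-1}J(z)^{-1}F(z+ry).$$

It does not change when $F$ is multiplied by a nonsingular matrix.

**Definition 4.1.** A *measure of difficulty* assigns a number $\mu(G)\in[0,\infty]$ to every normalized map in every dimension. This number depends only on the restriction of $G$ to $B$, and the following conditions hold.

a) If $Q\colon\mathbb R^m\to\mathbb R^n$ is a linear isometry and $G_Q(y)=(I-QQ^T)y+QG(Q^Ty)$, then $\mu(G_Q)\le\mu(G)$.

b) If $0<t\le1$ and $G_t(y)=G(ty)/t$, then $\mu(G_t)\le\mu(G)$.

c) For every finite $s$ there is a $K\ge1$ such that $\mu(G)\le s$ implies $\|G'(y)-I\|\le K|y|$ on $B$.

d) For finite $s<s'$ there is a $\delta>0$ with the following property. Suppose that $\mu(G)\le s$ and $\tilde G=G$ on $\frac12B$. Suppose also that, on $B$, $\|\tilde G'-G'\|\le\delta$ and $\|\tilde G''-\chi G''\|\le\delta$ for some function $0\le\chi\le1$. Then $\mu(\tilde G)\le s'$.

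The constants $K$ and $\delta$ must not depend on the dimension. The value of $\mu$ for a problem is that of its normalized map.

Conditions a) and b) say that rotations, trivial extra equations and better starting points do not increase the difficulty. Condition d) is a continuity requirement. Clearly $\rho=\sup_B\|G''\|$ is a measure of difficulty. Section 7 gives others, including $\sigma$.

**Definition 4.2.** A normalized map $G$ is *tangential* if there is a unit vector $y$ such that $G(y)\ne0$, $G'(y)$ is nonsingular, and

$$\langle G'(y)^{-1}G(y),\,y\rangle=0.\tag{4.1}$$

We write $\mu^*$ for the infimum of $\mu$ over the tangential maps of all dimensions.

For holomorphic maps, positivity of the expression in (4.1) is the classical criterion for a starlike image [11]. Below $\mu^*$, equality in (4.1) fails by a uniform margin.

**Lemma 4.3.** *For $s<\mu^*$ there is an $\alpha\in(0,\frac12]$ with the following property. If $\mu(G)\le s$ and $y\in B$, then $|G(y)|\ge\alpha|y|$. Moreover, $|\langle v,y\rangle|\ge\alpha|v||y|$ whenever $G'(y)v$ is a multiple of $G(y)$.*

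*Proof.* By b) and a) we may assume that $|y|=1$ and that the dimension is at least 2. Put $A=G'(y)$ and $b=G(y)$, so that $\|A\|\le1+K$. Suppose that one of the two assertions fails. We construct a unit vector $v'\perp y$, a nonsingular $\tilde A$ and a vector $\tilde b\ne0$ such that $\tilde A^{-1}\tilde b$ is parallel to $v'$ and

$$\|\tilde A-A\|+|\tilde b-b|\le3(1+K)\alpha.$$

If $|b|<\alpha$, take any unit vector $v'\perp y$, a nonsingular $\tilde A$ close to $A$, and a small nonzero multiple $\tilde b$ of $\tilde Av'$.

Otherwise $b\ne0$, and some unit vector $v$ has $Av=\lambda b$ and $|\langle v,y\rangle|<\alpha$. Choose a unit vector $v'\perp y$ with $|v-v'|\le2\alpha$. The matrix $A+A(v-v')v'^T$ sends $v'$ to $\lambda b$. Arbitrarily close to it there is a nonsingular $\tilde A$ that sends $v'$ to a nonzero multiple of $b$. Put $\tilde b=b$.

Fix a smooth function $\vartheta$ that vanishes on $(-\infty,\frac12]$ and equals 1 near 1. The map

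$$\tilde G(x)=G(x)+\vartheta(\langle x,y\rangle)\bigl[\tilde b-b+(\tilde A-A)(x-y)\bigr]$$

is tangential and equals $G$ on $\frac12B$. On $B$, its first two derivatives differ from those of $G$ by $O(K\alpha)$. Choose $s<s'<\mu^*$. For small $\alpha$, condition d) gives $\mu(\tilde G)\le s'$, a contradiction. □

We can now prove the main result.

**Theorem 4.4.** *Let $\mu$ be a measure of difficulty, the norm being euclidean.*

a) *If $s<\mu^*$, accuracy $\varepsilon$ is attained on the class $\mu\le s$ with at most $C\log\log(1/\varepsilon)$ evaluations of $F$ and $J$. The constant $C$ depends only on $\mu$ and $s$.*

b) *Suppose in addition that the inverses $G'(y)^{-1}$, $y\in B$, exist and are uniformly bounded on this class. Then Newton's method, with a fixed damping factor during a fixed number of initial steps, converges to $z$ on the whole class at that cost.*

c) *If $s>\mu^*$, the class $\mu\le s$ is hard.*

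*Proof.* a) Let $x\ne z$ and $d=|x-z|\le R\le r$. By Lemma 4.3, $F(x)\ne0$. Let $v$ be a unit vector along the Newton correction, or in the kernel of $J(x)$ if that matrix is singular. By the lemma, one of the two points $x'=x\pm\frac12\alpha Rv$ satisfies

$$|x'-z|^2\le d^2-\alpha^2Rd+\tfrac14\alpha^2R^2\le\bigl(1-\tfrac34\alpha^2\bigr)R^2 .$$

The last inequality follows from convexity in $d\in[0,R]$.

Start with $x_0$ and $R=r$. At each step keep both points and multiply $R$ by $(1-\frac34\alpha^2)^{1/2}$. After a number $k$ of steps that depends only on $\alpha$ and $K$, either $z$ has been hit or one of the $2^k$ points is within $r/(4K)$ of $z$. By Definition 4.1 c),

$$|y-G'(y)^{-1}G(y)|\le\frac{\frac32K|y|^2}{1-K|y|}\le2K|y|^2\qquad\text{if }K|y|\le\tfrac14.\tag{4.2}$$

It therefore suffices to perform $O(\log\log(1/\varepsilon))$ Newton steps from each of the points.

b) Increase $K$ so that it also bounds the inverses. For $p=G'(y)^{-1}G(y)$ we have

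$$\frac{\alpha|y|}{1+K}\le|p|\le K(1+K)|y|.$$

By Lemma 4.3, $\langle p,y\rangle$ does not vanish for $y\neq0$. It is positive for small $y\neq 0$, so by continuity along rays $\langle p,y\rangle\ge\alpha|p||y|$. With $\lambda=\alpha/(K+K^2)$ we obtain

$$|y-\lambda p|^2\le|y|^2-\lambda\alpha|p||y|\le\Bigl(1-\frac{\lambda\alpha^2}{1+K}\Bigr)|y|^2 .$$

After a fixed number of damped steps, (4.2) applies.

c) Choose a map $G$ of some dimension $m$, tangential at $y_0$, with $\mu(G)<s$. Put $p=G'(y_0)^{-1}G(y_0)$, so that $p\ne0$ and $p\perp y_0$. By Lemma 3.3 and Definition 4.1 d), there is a normalized $\tilde G$ with $\mu(\tilde G)\le s$ that equals $G(y_0)+G'(y_0)(y-y_0)$ for $|y-y_0|\le a$. We may take $a<\min(1,|p|/2)$.

For $n\ge m$, choose $Q$ uniformly among the linear isometries $\mathbb R^m\to\mathbb R^n$ with $Qp=|p|e_1$. Because $p\perp y_0$, the point $z=-Qy_0$ is uniform on the unit sphere of $e_1^\perp$. Define

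$$\Phi(x)=(I-QQ^T)x+Q\,G'(y_0)^{-1}\tilde G(y_0+Q^Tx).$$

Then $\Phi(z)=0$. For $x_0=0$ the normalized map of this problem is $\tilde G_Q$, so its difficulty is at most $s$. For $|x|\le a$ we have $\Phi(x)=x+|p|e_1$, whatever $Q$ is. Since $a$ does not depend on $n$, Lemmas 3.2 and 3.1 show that the class is hard. □

For the Lipschitz condition the threshold is explicit, and it is the same without affine invariance.

**Theorem 4.5.** *In the euclidean norm, $\rho$ and $\bar\rho$ both have threshold 1.*

*Proof.* By Theorem 2.1 it suffices to show that the class $\bar\rho\le s$ is hard for $s>1$. For $y=(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$ let

$$G(y)=\bigl(t-\tfrac12(t^2-|\xi|^2),\ (1-t)\xi\bigr).$$

Then $|G''[v,v]|=|v|^2$, so $\|G''\|=1$ by polarization. Also $G(e_1)=\frac12e_1$ and $G'(e_1)=0$.

Apply Lemma 3.3 at $e_1$. Take $z$ uniform on the unit sphere of $e_1^\perp$, choose an orthogonal matrix $O$ with $Oz=-e_1$, and put $\Phi(x)=\tilde G(O(x-z))$. Then $\Phi'(z)=O$ and $\bar\rho\le1+3\eta$. Moreover $\Phi=\frac12e_1$ for $|x|\le a$, with $a$ independent of $n$. Lemma 3.2 applies with $A=0$. □

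## 5. The Effect of the Norm

**Theorem 5.1.** *In the maximum norm, $\rho$ and $\bar\rho$ both have threshold 1.*

*Proof.* By Theorem 2.2 it suffices to show that the class $\bar\rho\le1$ is hard. Let $x_0=0$, $n\ge2$, and let $z$ be uniform in $\{-1,1\}^n$. Put

$$f_i(x)=\tfrac12(x_i^2-1),\qquad m(x)=|x|^2/n,\qquad \ell(x)=\langle x,z\rangle/n.$$

Let $\vartheta$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac14]$ and to 1 on $[\frac12,\infty)$. Define

$$F_0=f+\vartheta(m)e_1,\qquad F=F_0-\vartheta(m)\,\vartheta(4\ell)\,\bigl(1-\vartheta(m/16)\bigr)e_1 .$$

If the last $n-1$ components of $F_0$ vanish, then $m\ge\frac12$ and the first component is positive. So $F_0$ has no zeros.

On $U$ we have $0\le x_iz_i\le2$, hence $m\le4$ and $m\le2\ell$. Thus $F=f$ on $U$, and $\bar\rho=1$.

Finally, $F=F_0$ outside $W=\{m\le8,\ \ell\ge\frac1{16}\}$. A point within $\frac1{32}$ of $W$ has $m\le9$ and $\ell\ge\frac1{32}$. For a fixed point this has probability at most $e^{-n/18432}$, by Hoeffding's inequality [7]. Apply Lemma 3.1. □

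In the $l_1$-norm the situation is different. For the problems below, the Newton correction at $x_0$ is positively correlated with the error. Yet no step of appreciable length stays within more than a bounded number of the possible balls $U$.

**Theorem 5.2.** *In the $l_1$-norm, $\sigma$ has threshold 1 and $\rho$ has threshold $2/3$.*

*Proof.* Below these values Newton's method applies. For hardness, fix $0<\eta<1/8$ and put

$$\varepsilon=\eta^2/4,\qquad\tau=\varepsilon^2/6,\qquad k=\lfloor(\tfrac12-\eta)n\rfloor,\qquad\theta=k/n.$$

For large $n$ we have $\frac12-2\eta\le\theta\le\frac12-\eta$.

By Hoeffding's inequality for sampling without replacement [7], two independent random $k$-subsets $S,S'$ of $\{1,\dots,n\}$ violate

$$\bigl|\,\#(S\cap S')-\theta k\,\bigr|\le\tau k\tag{5.1}$$

with probability at most $2e^{-2\tau^2k}$. Hence there is a family $\mathcal S$ of $\lfloor e^{\tau^2k/2}\rfloor$ such subsets that satisfy (5.1) pairwise. Choose $S$ uniformly in $\mathcal S$, let $T$ be its complement, and put

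$$z=\mathbf 1_S/k,\qquad w=\mathbf 1_T/k,\qquad c=z+w=\mathbf 1/k,\qquad \nu=\|w\|_1=\frac{1-\theta}{\theta}.$$

Let $h$ be smooth, with $h=0$ on $(-\infty,\eta]$ and $h(1)=1$. Let $h''$ be nondecreasing, and constant on $[2\eta,\infty)$. Then $0\le h''\le2/(1-2\eta)^2$. Also $h'(1)\ge2$, because $h'$ is convex. With $\psi(x)=\sum_ix_i$ define

$$\Phi(x)=x-c+h(\psi(x))\,w.\tag{5.2}$$

We have $\Phi(z)=0$, and $\Phi(x)=x-c$ for $\|x\|_1\le\eta$. Furthermore,

$$\Phi'(x)^{-1}v=v-\frac{h'}{1+\nu h'}\,\psi(v)\,w,\qquad\Phi''(x)[v,v']=h''\,\psi(v)\psi(v')\,w,\tag{5.3}$$

where $h'$ and $h''$ are evaluated at $\psi(x)$. In particular $\Phi'(x)^{-1}w=w/(1+\nu h')$. For $x_0=0$ this gives

$$\sigma\le\frac{\nu}{(1-2\eta)^2},\qquad\rho\le\frac{2\nu}{(1-2\eta)^2(1+2\nu)}.$$

These bounds tend to 1 and $2/3$ as $\eta\to0$.

It remains to verify (3.2) with $a=\eta$. Fix $x$ with $\|x\|_1\ge\eta/2$, and put $g_i=\min(\max(x_i,0),1/k)$. Comparing components gives

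$$\|x-z\|_1=1+\|x\|_1-2\sum_{i\in S}g_i .$$

Suppose that this is at most $1+2\varepsilon$. Then $\|x\|_1\le3$, so $|g|^2\le3/k$. With $a_S=\mathbf 1_S-\theta\mathbf 1$ we also obtain

$$\langle g,a_S\rangle\ge(\tfrac12-\theta)\|x\|_1-\varepsilon\ge\varepsilon .$$

Now $|a_S|^2\le k$, and (5.1) says that $|\langle a_S,a_{S'}\rangle|\le\tau k$ for $S\ne S'$. If the event occurs for $N$ members of $\mathcal S$, we sum over them and apply the Cauchy–Schwarz inequality:

$$N^2\varepsilon^2\le\frac3k\,(Nk+N^2\tau k)=3N+\tfrac12N^2\varepsilon^2 .$$

So $N\le6/\varepsilon^2$. Hence (3.2) holds with $\beta=6/(\varepsilon^2\,\#\mathcal S)$, which is exponentially small in $n$. □

Bus's theorem is stated for an arbitrary norm. In that generality his condition cannot be weakened for any method of subexponential cost.

**Theorem 5.3.** *For every $s>1$ there are norms, one for each large dimension, in which the class $\bar\sigma\le s$ is hard.*

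*Proof.* Let $F$ be one of the maps just constructed, and put $\hat w_S=w/\nu$. Define the norm

$$\|v\|_*=\max_{S\in\mathcal S}\ \max_{0\le\lambda\le1}\|v-\lambda\psi(v)\hat w_S\|_1 .$$

It depends on the family $\mathcal S$ but not on the chosen $S$. It satisfies $\|v\|_1\le\|v\|_*\le2\|v\|_1$. By (5.3), $\|J(x)^{-1}v\|_1\le\|v\|_*$ on $U$.

By (5.1), two complements $T,T'$ have at least $n(1-\theta)^2-\tau k\ge n(1-\theta)/2$ common elements. So they share a fraction $\omega\ge\frac12$ of their elements, and

$$\|\hat w_{S'}-\lambda\hat w_S\|_1=1+\lambda(1-2\omega)\le1.$$

Consequently $\|w\|_*=\nu$.

On $\mathbb R^{2n}$ take the norm $\|(x,\xi)\|=\|x\|_1+\|\xi\|_*$ and the map $\hat F(x,\xi)=(2\xi,F(x))$, started at the origin. On the unit ball about $(z,0)$, its inverse jacobian has norm at most 1 and its second derivative has norm at most $2\nu/(1-2\eta)^2$. Hence $\bar\sigma\le\nu/(1-2\eta)^2$, which is less than $s$ for small $\eta$.

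A method for $\hat F$ yields one for $F$ with the same number of evaluations. For odd dimensions add a variable $\zeta$, the equation $\zeta=0$, and the term $|\zeta|$ in the norm. □

## 6. The Effect of Global Bounds

So far the hard problems were free to violate the derivative bounds outside $U$. We now return to the euclidean norm and impose the centre Lipschitz condition everywhere:

$$\|J(z)^{-1}J(x)-I\|\le s\,|x-z|/r\qquad\text{for all }x\in\mathbb R^n.\tag{6.1}$$

**Theorem 6.1.** *The class defined by (6.1) is easy for $s<1$, where $C(s)\,n^3\log\log(1/\varepsilon)$ evaluations suffice. It is hard for $s>1$.*

*Proof.* Let $0<s<1$. Translate and scale so that $x_0=0$ and $r=s$. By (6.1), $J(0)$ is nonsingular, and we replace $F$ by $J(0)^{-1}F$. Then $A=J(z)^{-1}$ satisfies $\|A-I\|\le s$. Integrating (6.1) gives

$$|AF(x)-(x-z)|\le\tfrac12|x-z|^2.$$

In particular $|F(x)|\le Y:=12/(1-s)$ for $|x|\le3$.

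Put $\eta=(1-s)/(10Y)$. Consider the pairs $(A',z')$ with $\|A'-I\|\le s$ and $|z'|\le s$. By the usual volume argument, there is a set $\mathcal H$ of $e^{O(n^2)}$ such pairs that approximates every one of them to within $\eta/(Y+5)$ in both entries. We say that $(A',z')$ *accepts* $(x,v)$ if

$$|v|\le Y\quad\text{and}\quad|A'v-(x-z')|\le\tfrac12|x-z'|^2+\eta .$$

A pair that approximates $(A,z)$ accepts $(x,F(x))$ for all $|x|\le3$. We delete pairs from $\mathcal H$ in rounds of two kinds.

*Case 1.* There is a point $x$ with $|x|\le3$ such that, for every $v$, a fraction at least $\eta/(n+1)$ of the remaining pairs rejects $(x,v)$. We evaluate $F(x)$ and delete the pairs that reject $(x,F(x))$.

*Case 2.* For every $|x|\le3$, some value $v(x)$ is rejected by a smaller fraction. Let $\bar A,\bar z$ be the means over the remaining pairs, and put $D=\bar z+B$. Triangulate $\mathbb R^n$ by simplices of diameter at most $\eta$. Interpolate the values $v(x)$ at the vertices linearly, obtaining a continuous map $V$ on $D$.

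For each $x\in D$, all but a fraction $\eta$ of the pairs accept the values at every vertex of a simplex containing $x$. These pairs satisfy

$$|A'V(x)-(x-z')|\le\tfrac12|x-z'|^2+2\eta.\tag{6.2}$$

For the other pairs the left side is at most $2Y+3$. The mean of $|x-z'|^2$ is at most $1+s^2$. Averaging gives

$$|\bar AV(x)-(x-\bar z)|\le\tfrac12(1+s^2)+(2Y+5)\eta\le1 .$$

Thus $x\mapsto x-\bar AV(x)$ maps $D$ into itself, and by Brouwer's theorem it has a fixed point $x^*$. Since $\|\bar A-I\|\le s<1$, we conclude that $V(x^*)=0$.

At $x^*$, inequality (6.2) forces $|x^*-z'|\le4\eta$ or $|x^*-z'|\ge1.9$. By Markov's inequality, the second alternative holds for a fraction at most $2/1.9^2<0.56$. So the first holds for a fraction at least $0.4$. We delete these pairs and perform $O(\log\log(1/\varepsilon))$ Newton steps from $x^*$.

After $O(n^3)$ rounds no pair remains. A pair that approximates $(A,z)$ can be deleted only in Case 2, and then $|x^*-z|\le5\eta<\frac14$. Estimate (4.2), with $K=1$, shows that Newton's method converges quadratically from $x^*$.

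Now let $s>1$, and let $a,\eta\in(0,\frac12)$ be small. Choose a smooth function $\tau$ with $0\le\tau'\le1$, such that $\tau(t)=t$ for $t\le1-a$ and $\tau(t)=1$ for $t\ge1+a$. For $y=(t,\xi)$ put

$$G(y)=\bigl(\tau(t),\ (1-\tau(t))\xi\bigr).$$

Then $G'-I$ is the convex combination, with weights $\tau'$ and $1-\tau'$, of the maps

$$(\dot t,\dot\xi)\mapsto-(0,\ \xi\dot t+\tau\dot\xi)\qquad\text{and}\qquad(\dot t,\dot\xi)\mapsto-(\dot t,\ \tau\dot\xi).$$

Its norm is at most $|y|$ for $t\le1-a$, and at most $\sqrt{1+|\xi|^2}\le|y|/(1-a)$ otherwise. In particular $|G(y)-e_1|\le3|y|^2$ for $|y|\ge1$.

Choose $R$, independent of $n$, so that $\chi_\eta(|y|/R)=0$ for $|y|\le1$. Put

$$\tilde G(y)=e_1+\bigl(1-\chi_\eta(|y|/R)\bigr)(G(y)-e_1).$$

By (3.3), $\|\tilde G'(y)-I\|\le\bigl((1-a)^{-1}+3\eta\bigr)|y|$ everywhere.

Take $u$ uniform on the unit sphere, and an orthogonal $O$ with $Ou=-e_1$. Put $x_0=0$, $z=(1+2a)u$ and $F(x)=\tilde G(O(x-z))$. For small $a$ and $\eta$, condition (6.1) holds. Moreover $F=e_1$ outside

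$$W=\{x\mid\langle x,u\rangle\ge a,\ |x-z|\le R\}.$$

By (3.1), a fixed point lies within $a/2$ of $W$ with exponentially small probability. Apply Lemma 3.1. □

The method in this proof is economical in evaluations only; we do not claim that its points can be computed efficiently. For a global bound on the second derivative our result is not sharp.

**Theorem 6.2.** *In the euclidean norm, the class $r\|J(z)^{-1}\|\sup_{\mathbb R^n}\|H\|\le s$ is easy for $s<1$ and hard for $s>1+\sqrt2$.*

*Proof.* The first assertion follows from Theorem 2.1. For the second, put $R_0=1+\sqrt2$. Let $g_0$ be the odd function with

$$g_0'(t)=\max(1-|t|,\ |t|-R_0)\quad\text{for }|t|\le R_0,$$

and $g_0'=0$ elsewhere. Then $g_0$ vanishes for $|t|\ge R_0$. Mollifying gives a smooth odd function $g$ with $|g''|\le1$ that vanishes for $|t|\ge R$. Here $R$ and $g'(0)$ are as close to $R_0$ and 1 as we wish.

Put $\varphi(t)=g(t)/t$ and $G(y)=\varphi(|y|)y$. We have

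$$|\varphi'(t)|=t^{-2}\Bigl|\int_0^t t'g''(t')\,dt'\Bigr|\le\tfrac12.$$

Let a unit vector $v$ have radial and transversal parts of squared lengths $1-\lambda$ and $\lambda$. The corresponding parts of $G''[v,v]$ have lengths $|(1-\lambda)g''+\lambda\varphi'|$ and $2|\varphi'|\sqrt{\lambda(1-\lambda)}$. Therefore

$$|G''[v,v]|^2\le(1-\lambda/2)^2+\lambda(1-\lambda)\le1,$$

and $\|G''\|\le1$ by polarization.

Take $x_0=0$ and $z$ uniform on the sphere of radius $r$, slightly larger than $R$. Put

$$F(x)=G(x-z)+\delta\,\chi_1(|x-z|/R)\,e_1,$$

with small $\delta>0$. These problems belong to the class, and $F=\delta e_1$ for $|x-z|\ge R$.

Fix $R<R'<r$. The inequality $|x-z|\le R'$ implies $x\neq0$ and $\langle x,z\rangle\ge|x|\sqrt{r^2-R'^2}$. Apply (3.1) and Lemma 3.1. □

## 7. Some Examples

The norm is euclidean throughout this section. In Examples 2 to 4, conditions a) and b) of Definition 4.1 follow directly from the formulas for $G_Q$ and $G_t$. In each of them the inverse jacobians are uniformly bounded at every level below the threshold. So a damped Newton method suffices there, by Theorem 4.4 b).

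**1. The Lipschitz condition.** Let $\rho\le0.9$, which is outside the guaranteed range of Newton's method. With exact jacobians, the first damping factors in (2.6) are approximately $0.331$, $0.660$, $0.925$ and $0.996$. After six steps the error is below $4\cdot10^{-10}r$, in every dimension. The class $\rho\le1.1$ is hard.

**2. The $\gamma$-condition.** For $C^2$ maps, let $\gamma$ be the least number in $[0,1)$ such that

$$\|G''(y)\|\le\frac{2\gamma}{(1-\gamma|y|)^3}\quad\text{on }B.$$

Newton's method converges for $\gamma<(5-\sqrt{17})/4\approx0.219$ (see [13]). The number $\gamma/(1-\gamma)$, taken to be infinite if no such $\gamma$ exists, is a measure of difficulty. Condition c) follows by integration. Condition d) holds because raising $\gamma$ to $\gamma'$ raises the bound by at least $2(\gamma'-\gamma)$.

At a tangential point we have $|p-(1-t)y|\le|p-y|$. Identity (2.1), which requires only that $p$ exists, then gives

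$$1\le\int_0^1\frac{2\gamma\,dt}{(1-\gamma t)^3}=\frac1{(1-\gamma)^2}-1 .$$

Conversely, let $1-1/\sqrt2<\gamma<1/2$, and consider $f(\zeta)=\zeta-\gamma\zeta^2/(1-\gamma\zeta)$ on the closed complex unit disc, extended smoothly. It satisfies the bound, and neither $f$ nor $f'$ vanishes on the unit circle. The real part of $f/(\zeta f')$ is negative at $1$ and positive at $-1$. It therefore vanishes somewhere on the circle, so $f$ is tangential. The threshold is

$$\gamma^*=1-1/\sqrt2\approx0.293 .$$

**3. The centre Lipschitz condition on $U$.** Let $\mu(G)=\sup_{0<|y|\le1}\|G'(y)-I\|/|y|$. Conditions c) and d) are immediate. The first inequality in (4.2) guarantees convergence of Newton's method for $\mu<2/5$. At a tangential point,

$$\sqrt{1+|p|^2}=|p-y|\le\mu\,\bigl(\tfrac12+|p|\bigr)\le\tfrac{\sqrt5}{2}\,\mu\sqrt{1+|p|^2},$$

so $\mu^*\ge2/\sqrt5$.

For the converse, work in $\mathbb R^2$ and put

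$$g(y)=\tfrac12|y|^2-\bigl(1-\chi_\eta(|y-e_1|/\eta)\bigr)\langle e_1+e_2,\ y-e_1\rangle,\qquad G(y)=y+\tfrac25\,g(y)\,(2e_2-e_1).$$

For $|y-e_1|\ge\eta$ we have $\nabla g=y$. Elsewhere $\nabla g$ is within $3\eta$ of a convex combination of $e_1$ and $-e_2$. Hence $\mu(G)\le\frac2{\sqrt5}\cdot\frac{1+3\eta}{1-\eta}$. The Newton correction at $e_1$ is $2e_2$, so $G$ is tangential. Thus

$$\mu^*=2/\sqrt5\approx0.894 .$$

By Theorem 6.1, imposing the same condition on the whole space raises the threshold to exactly 1.

**4. The invariant solvability number.** If $\sigma\le s$, then $\|G'(y)^{-1}G''(y)\|\le2s$ on $B$. Gronwall's inequality along rays bounds $\|G'\|$ and $\|G'^{-1}\|$ by $e^{2s}$, and hence $\|G''\|$ by $2se^{2s}$. Conditions c) and d) follow. So $\sigma$ has a threshold $\sigma^*$. It is finite, because $(e^{i\pi\zeta}-1)/(i\pi)$ is tangential at $\zeta=1$.

Let $G$ be tangential at $y$, with $\sigma\le s$, and put $p(t)=G'(ty)^{-1}G(ty)$. Then

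$$|p'(t)-y|\le2s|p(t)|,\qquad|p(t)-ty|\le st^2.$$

At the first positive zero $t\le1$ of $\langle p(t),y\rangle$ we have $\langle p'(t),y\rangle\le0$, and so $|p(t)|\ge1/(2s)$. It follows that $t^2+1/(4s^2)\le s^2t^4$, and therefore $4s^2(s^2-1)\ge1$. Hence

$$\sigma^*\ge\Bigl(\frac{1+\sqrt2}{2}\Bigr)^{1/2}>1.09 .$$

The condition $\sigma<1$ can thus be weakened in the euclidean norm, although by Theorem 5.2 it cannot be weakened in the $l_1$-norm. We have not determined the exact value of $\sigma^*$.
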